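# One Peak or Two? The Changepoint Profile Likelihood in the Cox Model with Covariate Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Cox model with an unknown changepoint is fitted to an error-prone covariate, the model is misspecified and the partial likelihood is not concave in the changepoint. The existing theory for the naive and simple regression calibration estimators assumes that the limiting likelihood has a unique maximizer. We ask whether measurement error can instead split one true changepoint into two apparent ones. Under the classical normal error model, it cannot do so in the rare disease limit: the profile likelihood has exactly one stationary point, for every nonzero change in slope, every changepoint and every error variance. This follows from a general criterion which, for a log-convex relative risk $R$, requires $R^2(\log R)''$ to be log-concave. The exponent 2 is sharp, so the classical least squares condition for a unique knot does not suffice. At a fixed incidence, splitting does occur. For a small slope $\beta$ and a small change in slope $\omega$, there is one peak when $|\omega|$ is large compared with $\beta^4$. Unless an explicit design constant vanishes, there is an $\omega$ of order $\beta^4$ that gives two global maximizers with slope changes of opposite sign. The changepoint estimator then fails to converge.

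## 1 Introduction

Let $X$ be an exposure that is observed only through $W=X+U$, and write $x_+=\max(x,0)$. In the Cox changepoint model, the hazard at time $s$ is

$$\lambda(s\mid X)=\lambda_0(s)\,r(X),\qquad r(x)=\exp\{\beta x+\omega(x-\tau)_+\}.\tag{1}$$

Agami, Zucker and Spiegelman studied this model with $\tau$ known (2018a) and unknown (2018b). In the second paper, the theory for the naive and simple regression calibration (RC1) estimators assumes that the limiting partial likelihood has a unique, nondegenerate maximizer. The estimates are computed by a bisection search, which requires a single peak. The evidence given for the uniqueness and the single peak is graphical. Here we ask whether measurement error can itself produce a second peak.

The hazard induced by measurement error was derived by Prentice (1982). Limits of misspecified Cox fits were studied by Struthers and Kalbfleisch (1986), Lin and Wei (1989) and Hughes (1993), in settings where concavity gives uniqueness. Küchenhoff and Carroll (1997) and Staudenmayer and Spiegelman (2002) examined the bias of estimated changepoints under measurement error. For misspecified kink regression, Hansen (2017) takes uniqueness as an assumption.

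The closest result is due to Barrow, Chui, Smith and Ward (1978). They showed that a smooth $h$ with $h''>0$ and $\log h''$ concave has a unique best $L_2[0,1]$ approximation by linear splines with free knots. We borrow from that theory the use of log-concave curvature and the comparison of separate fits on the two sides of a knot. The likelihood problem is nonlinear, however, and we show that their condition does not give a single peak there.

Section 2 sets up the methods and Section 3 states the results. Section 4 gives an example and Section 5 a summary. The proofs are in Section 6.

## 2 Methods Considered

### 2.1 Setting, Notation, and Background

We observe $n$ independent, identically distributed individuals over $[0,s^*]$. The entry, survival and censoring times are $\tilde T,T^\circ,C$. The at-risk indicator is $Y(s)$ and the observed event process is $N(s)$. There is one time-independent covariate. The following assumptions hold throughout.

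**A1.** $X\sim N(0,\sigma_x^2)$, and $U\sim N(0,\sigma_u^2)$ is independent of $(X,T^\circ)$. Both variances are positive.

**A2.** $(\tilde T,C)$ is independent of $(X,U,T^\circ)$, and $G(s)=P(\tilde T\le s\le C)$ is bounded away from zero on $[0,s^*]$.

**A3.** $\lambda_0$ is bounded, and its integral $\Lambda_0$ satisfies $\varepsilon:=\Lambda_0(s^*)>0$.

Put $\sigma_w^2=\sigma_x^2+\sigma_u^2$ and $V=W/\sigma_w$. Then $V$ has the standard normal density $\phi$, and

$$X\mid V=w\ \sim\ N(\zeta w,\eta^2),\qquad \zeta=\sigma_x^2/\sigma_w,\quad \eta=\sigma_x\sigma_u/\sigma_w .$$

Define

$$S_u(w)=E[e^{-ur(X)}\mid V=w],\qquad F_u(w)=E[r(X)e^{-ur(X)}\mid V=w].$$

Let $\pi$ be the image of the measure $G(s)\lambda_0(s)\,ds$ under $u=\Lambda_0(s)$. It is carried by $[0,\varepsilon]$.

### 2.2 The Naive and RC1 Methods

The naive method substitutes $W$ for $X$ in (1), and RC1 substitutes $E(X\mid W)$. Both therefore fit a function

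$$\psi_\theta(w)=b_1w+b_2(w-t)_+,\qquad\theta=(b_1,b_2,t),$$

by maximizing

$$Q_n(\theta)=\frac1n\sum_i\int_0^{s^*}\Big[\psi_\theta(V_i)-\log\Big\{\frac1n\sum_jY_j(s)e^{\psi_\theta(V_j)}\Big\}\Big]dN_i(s).$$

The naive estimate of $(\beta,\omega,\tau)$ is $(b_1/\sigma_w,b_2/\sigma_w,\sigma_wt)$, and the RC1 estimate is $(b_1/\zeta,b_2/\zeta,\zeta t)$. The search for $t$ is over a fixed compact interval $I$ of positive length.

The limit of $Q_n$ is the smooth function

$$Q(\theta)=\int\Big\{E[F_u(V)\psi_\theta(V)]-E[F_u(V)]\log E[S_u(V)e^{\psi_\theta(V)}]\Big\}\pi(du).\tag{2}$$

Since $F_u$ and $S_u$ are positive, $Q$ has a negative definite Hessian in $b=(b_1,b_2)$ and tends to $-\infty$ as $|b|\to\infty$. For each $t$ it thus has a unique maximizer $b(t)$, which is smooth in $t$. The limiting profile is $q(t)=Q(b(t),t)$, and the sample profile is $q_n(t)=\sup_bQ_n(b,t)$.

## 3 Asymptotic Properties of the Naive and RC1 Estimators

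### 3.1 Description

Call $q$ *single-peaked on $I$* if $q''<0$ at every zero of $q'$ in $I$. Such a function has exactly one local maximizer on $I$, possibly an endpoint. The property is preserved by small perturbations in $C^2(I)$. The shape of $q$ governs the estimators as follows.

**Proposition 1.**

(a) If $q$ is single-peaked on $I$ with maximizer $t^*$, then every sequence of local maximizers of $q_n$ on $I$ converges in probability to $t^*$. The corresponding slopes converge to $b(t^*)$.

(b) If $q$ has two global maximizers on $I$ with $b_2\ne0$ at both, then a global maximizer of $q_n$ on $I$ has no constant limit in probability.

### 3.2 Rare Disease

Let $R=F_0$ be the induced relative risk of Prentice (1982), and put $h=\log\{R/ER(V)\}$. As $\varepsilon\to0$, the function $Q$ divided by $\pi([0,\varepsilon])ER(V)$ tends to

$$Q_0(\theta)=\int p\,\psi_\theta-\log\int\phi\, e^{\psi_\theta},\qquad p=\phi e^h.\tag{3}$$

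Here $p$ is the limiting density of $V$ among cases. Denote the profile of $Q_0$ by $q_0$. We study (3) for any $h$ that satisfies the following condition.

**Condition C.** The function $h$ is smooth, $h'$ is bounded, $\int\phi e^h=1$, and either

(i) $h''<0$ and $\log|h''|$ is concave, or

(ii) $h''>0$ and $\log h''+2h$ is concave.

The proofs use the hazard, mean residual life and residual variance of the standard normal distribution:

$$J(x)=\frac{\phi(x)}{1-\Phi(x)},\qquad \mu(x)=J(x)-x,\qquad v(x)=1-J(x)\mu(x).$$

The first lemma refines the classical inequalities $0<v<1$ and $v<\mu^2$ (Sampford, 1953).

**Lemma 1.** For all real $x$,

$$1+\frac53v<\frac{\mu^2}{v}<v+\frac1{1-v}.$$

**Lemma 2.** Under model (1), $h$ satisfies C(i) if $\omega<0$ and C(ii) if $\omega>0$. In both cases $h'/\zeta$ lies strictly between $\beta$ and $\beta+\omega$.

**Theorem 1.** Under Condition C, $q_0'$ has exactly one zero $t_0$ on $\mathbb R$, and $q_0''(t_0)<0$. For every $t$, the fitted $b_2$ has the sign of $h''$. In particular, these conclusions hold in model (1) for all $\beta,\tau,\sigma_x,\sigma_u$ and all $\omega\neq0$.

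**Corollary 1.** Fix $\beta,\tau,\sigma_x,\sigma_u,I$ and $\omega\ne0$. There is an $\varepsilon_0>0$, not depending on $\lambda_0$ or $G$, such that $q$ is single-peaked on $I$ whenever $\varepsilon<\varepsilon_0$. If $t_0$ is interior to $I$, then $\varepsilon_0$ can be chosen so that the Hessian of $Q$ is negative definite at the maximizer, and the RC1 limits $\beta^*,\omega^*$ satisfy

$$0<\frac{\beta^*-\beta}{\omega}<\frac{\beta^*+\omega^*-\beta}{\omega}<1 .$$

For a sufficiently rare disease, this proves the uniqueness and nondegeneracy assumed by Agami et al. (2018b). With Proposition 1(a), it also justifies a local search.

The term $2h$ in C(ii) has no counterpart in the least squares theory, and it cannot be reduced.

**Proposition 2.** For every $\kappa<2$, there is a smooth $h$ with $h'$ bounded, $h''>0$ and $\log h''+\kappa h$ concave, for which $q_0$ has at least two local maxima.

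### 3.3 Arbitrary Incidence

At a positive incidence, individuals whose exposure is higher than their measurement suggests leave the risk set at a different rate from the others. This bends the induced log hazard even when $\omega=0$, and the bend competes with the true changepoint.

Let $m=\int e^{-u}\pi(du)$, and let $\Upsilon$ have the law $e^{-u}\pi(du)/m$. This is the law of $\Lambda_0(T^\circ)$ among observed events when $\beta=\omega=0$. Define

$$K=\tfrac12E\Upsilon-\operatorname{Var}\Upsilon .$$

**Theorem 2.** Fix $\tau,\sigma_x,\sigma_u,\lambda_0,G$ and $I$.

(a) There are $c_1,c_2>0$ such that, if $|\beta|+|\omega|<c_1$ and $|\omega|>c_2\beta^4$, then $q$ is single-peaked on $I$ and $b_2$ has the sign of $\omega$ on $I$.

(b) Suppose $K\ne0$. Then there is a number $a_0$ with the sign of $K$ that has the following two properties.

- For each sufficiently small $\beta\ne0$ there is an $\omega_\beta$, with $\omega_\beta/\beta^4\to a_0$, at which $q$ has two global maximizers on $I$. One has $b_2>0$ and the other has $b_2<0$.
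- If $\omega=a\beta^4$ for a fixed $a$ with $a/a_0<1$, then for small $\beta\neq0$ every global maximizer has $b_2$ with the sign of $-K$.

*Remark.* At $\omega_\beta$ the changepoint estimator does not converge, by Proposition 1(b). For $a=0$ the fitted changepoint is spurious. For $0<a/a_0<1$ the fitted change in slope has the wrong sign. Since $\operatorname{Var}\Upsilon<\varepsilon E\Upsilon$, we have $K>0$ whenever $\varepsilon\le1/2$. Hence $\varepsilon_0$ in Corollary 1 cannot be chosen uniformly in $(\beta,\omega)$.

## 4 Illustrative Example

Suppose that $\tau=\sigma_x^2(\beta+\omega/2)$ and $\omega\neq0$. In the rare disease limit, the density of $X$ among cases is proportional to

$$\exp\{-(x-\tau)^2/(2\sigma_x^2)+\omega|x-\tau|/2\},$$

so $p$ is symmetric about $\tau/\sigma_w$. Reflection about this point maps the fitted densities with a given knot onto those with the reflected knot. Thus $q_0$ is symmetric, and Theorem 1 forces $t_0=\tau/\sigma_w$.

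In this limit the naive changepoint is exactly $\tau$, for every error variance, whereas the RC1 changepoint is $\tau\sigma_x^2/\sigma_w^2$. The simulation values of Agami et al. (2018b) are $\sigma_x=1$, $\beta=\log1.5$ and $\omega=\log2$, for which the symmetric case is $\tau=0.75$. The RC1 limits are then $0.48$, $0.27$ and $0.12$ when the correlation of $X$ and $W$ is $0.8$, $0.6$ and $0.4$.

To illustrate Theorem 2, suppose that everyone enters at time zero and is censored only at $s^*$. Then

$$K=\frac{\varepsilon^2e^\varepsilon}{(e^\varepsilon-1)^2}-\frac{\varepsilon}{2(e^\varepsilon-1)}-\frac12 .$$

At a baseline cumulative incidence of $0.5$, $K=0.114$. A weak log-linear increase in risk is then fitted as flattening at high exposure. The constant changes sign between $\varepsilon=2.4$ and $\varepsilon=2.5$ and tends to $-1/2$. With nearly complete follow-up, the same effect is fitted as steepening.

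## 5 Summary

Under normal measurement error, a single changepoint gives a single peak in the rare disease limit. This rests on a concavity property of the induced relative risk which, in the log-convex case, is stronger than the one needed for least squares. At a fixed incidence with $K\ne0$, selection of survivors creates a competing change in slope of order $\beta^4$. It can reverse the fitted sign or destroy uniqueness.

The results concern one normal, time-independent covariate. They do not determine the number of peaks when the incidence and the regression effects are both large.

## 6 Proof of Results

**Proof of Proposition 1.** Restrict $\theta$ to a compact set. The functions $Y(s)e^{\psi_\theta(V)}$ and $\psi_\theta(V)N(s^*)$, and their one-sided $\theta$-derivatives, are products of members of VC classes and of classes Lipschitz in $\theta$. They have envelopes of the form $c\,e^{c|V|}$, so they form Donsker classes (van der Vaart and Wellner, 1996, Part 2). By A2, $s^{(0)}(s,\theta)=E[Y(s)e^{\psi_\theta(V)}]$ is bounded away from zero, and it is smooth in $\theta$ uniformly in $s$.

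It follows that $D_n=\sqrt n(Q_n-Q)$ and its one-sided derivatives are uniformly $O_p(1)$. By concavity, the maximizer $\hat b(t)$ of $Q_n(\cdot,t)$ converges in probability to $b(t)$, uniformly on $I$.

(a) A local maximizer $\hat t$ of $q_n$ also locally maximizes $t\mapsto Q_n(\hat b(\hat t),t)$. The one-sided derivatives of this function at $\hat t$ equal $q'(\hat t)+o_p(1)$. Hence $q'(\hat t)\le o_p(1)$ unless $\hat t$ is the right endpoint, and $q'(\hat t)\ge o_p(1)$ unless it is the left endpoint. Since $q'>0$ to the left of $t^*$ and $q'<0$ to its right, $\hat t\to t^*$ in probability.

(b) Suppose $\hat t\to t_1$ in probability. Then $t_1$ maximizes $q$. Choose another maximizer $t_2\neq t_1$ with $b_2(t_2)\ne0$, and put $\theta_i=(b(t_i),t_i)$. We have

$$0\le\sqrt n\{Q_n(\hat\theta)-Q_n(\theta_2)\}\le D_n(\hat\theta)-D_n(\theta_2)=D_n(\theta_1)-D_n(\theta_2)+o_p(1).$$

Linearizing the logarithm, as in Lin and Wei (1989), shows that the influence function of $Q_n(\theta)$ is, up to a constant,

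$$\int\{\psi_\theta(V)-\log s^{(0)}(s,\theta)\}\,dN(s)-e^{\psi_\theta(V)}\int\frac{Y(s)\,dEN(s)}{s^{(0)}(s,\theta)} .$$

Consider individuals with $T^\circ>s^*$ and $\int Y\,d\Lambda_0>0$. For them the two influence functions differ by $C_2e^{\psi_{\theta_2}(V)}-C_1e^{\psi_{\theta_1}(V)}$, where $C_1,C_2>0$ depend only on $(\tilde T,C)$. This function of $V$ has a corner at $t_2$, and $V$ has a positive conditional density. So $D_n(\theta_1)-D_n(\theta_2)$ has a centered normal limit with positive variance. This contradicts the inequality above. $\square$

**Proof of Lemma 1.** A dot denotes $d/dx$. We have $\dot J=J\mu=1-v$ and $\dot\mu=-v$. With $k=\mu^2/v$ and $z=(1-v)(k-1)$, these give

$$\mu\dot v=-vz,\qquad \mu\dot k=k(z-2v).$$

As $x\to\infty$, the Mills ratio expansion gives $\mu=x^{-1}-2x^{-3}+10x^{-5}-74x^{-7}+O(x^{-9})$. Hence $v=x^{-2}-6x^{-4}+50x^{-6}+O(x^{-8})$ and $k=1+2v-2v^2+O(v^3)$. Both inequalities therefore hold for large $x$.

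At a point where $k=1+5v/3$,

$$\mu\frac{d}{dx}\Big(k-\frac{5v}3\Big)=\frac v9(-3+5v-50v^2)<0.$$

At a point where $k=v+1/(1-v)$,

$$\mu\frac{d}{dx}\Big(k-v-\frac1{1-v}\Big)=v^2\Big\{2(1-v)+\frac1{(1-v)^2}\Big\}>0.$$

If either inequality failed, the derivative would have the wrong sign at the largest point of equality. $\square$

We record some consequences. Put

$$\xi=(1-v)/v,\qquad\Theta=\xi\mu=kJ,\qquad D=\Theta-J.$$

Differentiation gives $\dot D=z/v-2(1-v)$ and $\dot\Theta=\xi(k-1-v)$. Lemma 1 implies $0<z<2v-v^2$ and $k(1-v/4)>1+v$. Since $\Theta^2=\xi^2kv$, we obtain

$$D>0,\qquad \dot D<v,\qquad \xi\dot\Theta>\Theta^2/4,\qquad 0<-\dot v<2v^2/\mu .\tag{4}$$

Also $-\dot v=J(\mu^2-v)<(1-v)\mu$.

**Proof of Lemma 2.** Write $\log r(x)=(\beta+\omega/2)x+\omega|x-\tau|/2+\text{const}$. Completing the square gives

$$h(w)=\text{const}+(\beta+\omega/2)\zeta w+h_0\Big(\frac{\zeta w-\tau}{\eta}+(\beta+\omega/2)\eta\Big),$$

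where, with $a=-\omega\eta/2$,

$$e^{h_0(y)}=\int\phi(y-x)e^{-a|x|}dx=\phi(y)\Big(\frac1{J_1}+\frac1{J_2}\Big).$$

The subscripts 1 and 2 denote evaluation at $a+y$ and $a-y$. It suffices to check the concavity conditions for $h_0$.

Put $M=\mu_1+\mu_2$ and $L=J_1+J_2=M+2a$. Then

$$h_0'=a\,\frac{J_2-J_1}{L},\qquad h_0''=-\frac{2aJ_1J_2M}{L^2}.$$

These formulas give the range of $h'$ and the sign of $h''$. Note that $M'=v_2-v_1$, $M''=-\dot v_1-\dot v_2$ and $(\log J_i)''=-v_i$.

If $\omega>0$, then

$$(\log h_0''+2h_0)''=-2+v_1+v_2+M''/M-(M'/M)^2<0,$$

because $M''<\sum(1-v_i)\mu_i<(2-v_1-v_2)M$.

If $\omega<0$, then $L>M$ and

$$(\log|h_0''|)''=-v_1-v_2+M''\Big(\frac1M-\frac2L\Big)-M'^2\Big(\frac1{M^2}-\frac2{L^2}\Big).\tag{5}$$

Let $\Omega=\sum v_i^2/\mu_i$. By (4), $0<M''<2\Omega$, and by Cauchy–Schwarz, $M'^2\le M\Omega$. Since (5) is affine in $M''$, it is enough to bound it with $M''$ replaced by $0$ and by $2\Omega$.

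In the first case, (5) is at most $-v_1-v_2+\Omega/M$. This is negative because $v_i<\mu_i^2<\mu_iM$.

In the second case, the terms involving $L$ have a negative sum, so (5) is at most

$$-v_1-v_2+2\Omega/M-(v_1-v_2)^2/M^2 .$$

Fix $\mu_1,\mu_2$ and regard this as a function of $(v_1,v_2)\in[0,\mu_1^2]\times[0,\mu_2^2]$. It is convex, since its quadratic part is nonnegative. It vanishes at $(0,0)$ and at $(\mu_1^2,\mu_2^2)$, and equals $-\mu_1^2\mu_2^2/M^2$ at the other two corners. It is therefore nonpositive. $\square$

**Proof of Theorem 1.** Write $\gamma=h''$ and $c=\gamma'/\gamma$. Set $\iota=0$ under C(i) and $\iota=1$ under C(ii). The concavity condition is then $c'+2\iota\gamma\le0$. In particular, $c'\le0$ in both cases.

*Step 1: Fits on a half-line.* Say that an affine function $\ell$ *fits* on an interval if $p-\phi e^\ell$ is orthogonal there to $1$ and $w$. In that case $h-\ell$ changes sign at least twice in the interval. By strict convexity or concavity it has exactly two zeros, and it has the sign of $\gamma$ outside them.

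Put $P(t)=\int_t^\infty p$ and $H=p/P$. Since $\mu$ is a decreasing bijection onto $(0,\infty)$, we can define $x=x(t)$ by

$$\mu(x)=\frac1{P(t)}\int_t^\infty(w-t)p(w)\,dw .$$

From now on, $J,\mu,v,\xi,\Theta,D$ are evaluated at $x(t)$.

The fit $\ell_+$ on $(t,\infty)$ is obtained by truncating the $N(t-x,1)$ density to that interval and scaling it to mass $P$. Hence $\phi(t)e^{\ell_+(t)}=PJ$. Define

$$\delta=h(t)-\ell_+(t)=\log\frac HJ,\qquad g=e^\delta-1,\qquad f=\frac1{P(t)}\int_t^\infty\gamma P,\qquad \rho=\frac fg .$$

The functions $\delta,g,f$ have the sign of $\gamma$, so $\rho>0$.

Integrating $p'=(h'-w)p$ over $(t,\infty)$ gives $H=t+\mu-h'(t)-f$. Differentiating the definition of $x$ gives $-vx'=H\mu-1$. Together with $H=(1+g)J$, these identities yield

$$H'=H(\mu-f),\qquad f'=Hf-\gamma,\qquad x'=1-g\xi,\qquad \delta'=\Theta g-f=g(\Theta-\rho).\tag{6}$$

We also need the behavior as $t\to\infty$. The function $|\gamma|$ is integrable and log-concave. So $\gamma\to0$, $c$ is eventually below a negative constant, and $|\gamma(w)|\le|\gamma(t)|e^{c(t)(w-t)}$. Taylor expansion of $h-\ell_+$ about the critical point between its zeros gives $|\delta|\le\int_t^\infty(w-t)|\gamma(w)|\,dw$. For large $t$ we therefore have $|f|\le|\gamma/c|$ and $|\delta|\le|\gamma|/c^2$. Consequently

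$$f,\ \delta,\ cf,\ c\delta\ \to\ 0\qquad(t\to\infty).\tag{7}$$

*Step 2: The function $y_1=f'/f-c+\iota f$ is negative.* From (6),

$$(Pfy_1)'=Pf\,\{H\mu-(c'+2\iota\gamma)+(\iota-1)Hf\}.$$

The expression in braces is positive, since $f<0$ when $\iota=0$. Thus $P|f|y_1$ is strictly increasing. By (7),

$$Pfy_1=pf-P\gamma-Pcf+\iota Pf^2\to0 .$$

Hence $y_1<0$ everywhere.

*Step 3: A second negative function.* Define

$$y_2=\Theta-\rho-c+\iota\,(Jg+f).$$

By (6), $\rho'/\rho=f'/f-(1+g)(\Theta-\rho)$.

Under C(i), $g<0$ and $\rho'/\rho=y_1-y_2-g(\Theta-\rho)$. Therefore

$$y_2'=\rho(y_2-y_1)-c'+\dot\Theta+|g|\{\xi\dot\Theta-\rho(\Theta-\rho)\}.$$

The last two terms are positive by (4), since $\rho(\Theta-\rho)\le\Theta^2/4$.

Under C(ii), $y_2=H+f+D-\rho-c$ and $y_2-y_1=D-\rho+\gamma/f$. Using $(1+g)\rho=\rho+f$ and $\rho H=(\rho+f)J$, we find

$$(H+f)'=H\mu-\gamma,\qquad\rho'=\gamma-(\rho+f)(y_2-y_1).$$

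Also, because $J\mu=\xi v$,

$$H\mu+\dot D\,(1-g\xi)=\dot\Theta+g\xi(v-\dot D).$$

Combining these gives

$$y_2'=(\rho+f)(y_2-y_1)-(c'+2\gamma)+\dot\Theta+g\xi(v-\dot D).$$

Again the last two terms are positive by (4).

In both cases, then, $y_2'>\rho y_2$ wherever $y_2\ge0$. Suppose that $y_2(t_1)\ge0$ for some $t_1$. Then $y_2>0$ on $(t_1,\infty)$. The function $\chi=|1-e^{-\delta}|$ satisfies $\chi'/\chi=\Theta-\rho>-\rho$. So $\chi y_2$ is positive and increasing on $(t_1,\infty)$.

Under C(i), $\chi y_2=\chi'-c\chi$. Under C(ii), the bound $Jg\le\Theta g=\delta'+f$ gives $\chi y_2\le\delta'+(2f-c)\chi$. By (7), $\chi'$ in the first case, or $\delta'$ in the second, eventually exceeds a positive constant. This is impossible because $\chi$ and $\delta$ tend to zero. Hence $y_2<0$ everywhere.

*Step 4: The two one-sided fits meet at exactly one knot.* Give the quantities above the subscript $+$. Give the subscript $-$ to the corresponding quantities for the fit $\ell_-$ on $(-\infty,t)$. These are obtained by applying Steps 1–3 to $h(-w)$ at $-t$, which reverses the sign of $c$. Put

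$$\Delta(t)=\delta_+(t)-\delta_-(t)=\ell_-(t)-\ell_+(t).$$

At a zero of $\Delta$ we have $g_+=g_-=g$, and

$$\Delta'=g\,(\Theta_++\Theta_--\rho_+-\rho_-).$$

Add the two inequalities $y_2<0$, so that $c$ cancels. Under C(i) this gives $\rho_++\rho_->\Theta_++\Theta_-$. Under C(ii) it gives $(1-g)(\rho_++\rho_-)>\Theta_++\Theta_-$, which implies the same inequality because $g>0$. Thus $\gamma\Delta'<0$ at every zero of $\Delta$, and there is at most one zero.

As $t\to\infty$, $\delta_+\to0$, while the coefficients of $\ell_-$ converge to those of the fit $\ell$ on $\mathbb R$. Choose a fixed point beyond the zeros of $h-\ell$. For large $t$, both $h-\ell_-$ and its derivative have the sign of $\gamma$ there and stay away from zero. By convexity or concavity, $\delta_-(t)$ also stays away from zero. Hence $\gamma\Delta<0$ near $+\infty$, and by reflection $\gamma\Delta>0$ near $-\infty$. So $\Delta$ has exactly one zero $t_0$, and it is simple.

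*Step 5: The derivative of the profile.* At the fit without a changepoint, the score for $b_2$ is $\int(w-t)_+(p-\phi e^\ell)$. Subtracting from $(w-t)_+$ the line that interpolates it at the two zeros of $h-\ell$ shows that this score has the sign of $\gamma$. By concavity, so does $b_2(t)$.

Let $\psi$ be the optimal continuous broken line with knot $t$, with its intercept chosen so that $\int\phi e^\psi=1$. Then $p-\phi e^\psi$ is orthogonal to all continuous broken lines with knot $t$, and

$$q_0'(t)=-b_2(t)Z(t),\qquad Z(t)=\int_t^\infty(p-\phi e^\psi).$$

Let $\tilde\psi$ equal $\ell_-$ to the left of $t$ and $\ell_+$ to the right. The function $\tilde\psi-\psi$ is a continuous broken line minus $\Delta\cdot1\{w>t\}$, and it is orthogonal to $p-\phi e^{\tilde\psi}$. Therefore

$$-\Delta Z=\int\phi\,(e^{\tilde\psi}-e^\psi)(\tilde\psi-\psi)\ \ge\ C_0\Delta^2 .\tag{8}$$

Here $C_0>0$ can be chosen locally uniformly in $t$, by equivalence of norms on the four-dimensional space of piecewise affine functions.

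If $\Delta=0$, then $\tilde\psi$ is continuous and solves the score equations, so $\tilde\psi=\psi$ and $Z=0$. Thus $q_0'$ has the sign of $\gamma\Delta$ everywhere. Near $t_0$, (8) bounds $|q_0'(t)|$ below by a positive multiple of $|t-t_0|$. Hence $q_0''(t_0)<0$. $\square$

**Proof of Corollary 1.** The integrand in (2) and its first two $\theta$-derivatives are continuous in $(u,\theta)$, by dominated convergence with $S_u\le1$ and $F_u\le R$. The normalized $Q$ is an average over $u\in[0,\varepsilon]$. It therefore converges to $Q_0$ in $C^2$ on compact sets, uniformly in $\pi$.

By strict concavity, $b(t)$ converges uniformly on $I$. Since $q'=Q_t$ and $q''=Q_{tt}-Q_{tb}Q_{bb}^{-1}Q_{bt}$, the normalized profile converges to $q_0$ in $C^2(I)$. Theorem 1 now gives the single peak and the negative definite Hessian.

At $t_0$ the two fitted slopes are those of $\ell_-$ and $\ell_+$. By Rolle's theorem, they are values of $h'$ to the left and to the right of $t_0$, respectively. Lemma 2 gives the stated strict inequalities in the limit, and they persist for small $\varepsilon$. $\square$

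**Proof of Proposition 2.** In the proof of Theorem 1, the sign of $\Delta$ near $\pm\infty$ and the sign relation between $q_0'$ and $\Delta$ used only that $h'$ is bounded and $|h''|$ is log-concave. It therefore suffices to construct such an $h$ with $\Delta(t_1)<0<\Delta(t_2)$ for some $t_1<t_2$. Additive constants in $h$ do not affect $\Delta$, so we ignore the normalization.

Choose $\nu\in(1,2)$ with $\kappa\nu\le2$. For $\lambda\ge2$ and $y>0$, put

$$m_j=\int_0^\infty u^je^{-\lambda u}(1+ye^u)^\nu\,du,\qquad\Gamma(y,\lambda)=m_0^2-m_1 .$$

The function $\mathcal E(z)=(1+z)^\nu-1-\nu z$ is nonnegative and is bounded by a multiple of $\min(z^2,z^\nu)$. As $y\to0$, it follows that

$$\Gamma(y,\lambda)=\frac{\nu(\lambda-2)}{\lambda(\lambda-1)^2}\,y+O(y^\nu),\qquad
\Gamma(y,2)=\int_0^\infty(1-u)e^{-2u}\mathcal E(ye^u)\,du+O(y^2).$$

Since $\mathcal E(z)/z^2\to\nu(\nu-1)/2>0$ as $z\to0$, Fatou's lemma on $u>1$ gives $\Gamma(y,2)/y^2\to-\infty$. Choose $y_2$ with $\Gamma(y_2,2)<0$. Next choose $\lambda>2$ with $\Gamma(y_2,\lambda)<0$, and then $y_1<y_2$ with $\Gamma(y_1,\lambda)>0$.

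For large $L$, set

$$h(w)=\nu\log\{1+e^{L(w-L)/\lambda}\},\qquad t_i=L+\frac\lambda L\log y_i .$$

Then $h'$ is bounded and $\log h''+(2/\nu)h$ is affine. So both $\log h''$ and $\log h''+\kappa h$ are concave.

On $(t_i,\infty)$, substitute $w=t_i+\lambda u/L$ and let $L\to\infty$. Dominated convergence gives $P/\phi(t_i)\sim\lambda m_0/L$ and $\mu\sim\lambda m_1/(Lm_0)$, with $m_0,m_1$ evaluated at $y_i$. Since $\mu\to0$, we have $J\mu\to1$. Hence $\ell_+(t_i)\to\log(m_0^2/m_1)$.

On $(-\infty,t_i)$ the function $h$ is uniformly bounded, and it is at most $\nu e^{-L^2/(2\lambda)}$ for $w<L/2$. So the mass and first moment of $\phi e^h$ on this interval differ from those of $\phi$ by $O(e^{-c_0L^2})$, for some $c_0>0$. The map from the coefficients of a line $\ell$ to these two moments of $\phi e^\ell$ converges in $C^1$ near zero to a map whose Jacobian at zero is the identity. The coefficients of $\ell_-$ are therefore $O(e^{-c_0L^2})$, and $\ell_-(t_i)\to0$.

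For large $L$, $\Delta(t_i)$ thus has the sign of $-\Gamma(y_i,\lambda)$, as required. $\square$

**Proof of Theorem 2.** Let $j_t(w)$ be the residual of $(w-t)_+$ after projection on $1$ and $w$ in $L_2(\phi)$. Define

$$\bar h(w)=E[(X-\tau)_+\mid V=w],\qquad A(t)=E[j_t(V)\bar h(V)],\qquad B(t)=E[j_t(V)^2].$$

The function $\bar h''$ is a positive multiple of a normal density. The interpolation argument of Step 5 gives $A>0$. Integration by parts gives $E[j_t(V)V^2]=\phi(t)$.

*Reduction to a score.* Let $\bar b$ and $\bar q$ be the optimal slope and the optimal value of $Q$ when $b_2=0$. Let $\mathcal U(t)$ be $\partial Q/\partial b_2$ at that fit. The function $Q$ is jointly smooth in $(\theta,\beta,\omega)$, so

$$\max_{b_1}Q=\bar q+\mathcal Ub_2-b_2^2\,\mathcal N(b_2,t,\beta,\omega),$$

where $\mathcal N$ is smooth and $\mathcal N(0,t,0,0)=mB(t)/2$. Apply the implicit function theorem with $\mathcal U$ as an additional free variable. As $(\beta,\omega)\to0$, this gives

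$$b_2=\mathcal U\Big\{\frac1{mB}+o(1)\Big\},\qquad q-\bar q=\mathcal U^2\Big\{\frac1{2mB}+o(1)\Big\},\tag{9}$$

with remainders in $C^2(I)$.

*Expansion of the score.* We claim that, in $C^2(I)$,

$$\mathcal U=m\{\omega A-\zeta^2\eta^2K\beta^4\phi\}+o(|\omega|+\beta^4).\tag{10}$$

Put $h_u=\log(F_u/S_u)$. By (2), $\mathcal U$ is the integral, against $E[F_u(V)]\pi(du)$, of the difference between two means of $j_t$. These are taken under the densities proportional to $\phi S_ue^{h_u}$ and $\phi S_ue^{\bar bw}$. Replacing $(w-t)_+$ by $j_t$ is allowed because the score for $b_1$ vanishes.

At a parameter point where the two densities agree for all $u$, a first derivative $\partial$ with respect to a parameter therefore satisfies

$$\partial\,\mathcal U=\int E[F_u(V)]\operatorname{Cov}_u\{j_t(V),\ \partial h_u(V)-V\partial\bar b\}\,\pi(du).\tag{11}$$

Here $\operatorname{Cov}_u$ refers to the density proportional to $\phi F_u$. The same integral with $V$ in place of $j_t(V)$ is zero.

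At $\beta=\omega=0$ we have $\partial_\omega h_u=\bar h$, so $\partial_\omega\mathcal U=mA$. It remains to expand $\mathcal U$ at $\omega=0$. There it is a smooth function of $\alpha=\beta\zeta$ and $\nu=\beta\eta$, even in $\nu$. We treat $\alpha$ and $\nu$ as separate variables.

When $\nu=0$ the fitted model is correct, so $\mathcal U=0$. When $\alpha=0$ we also have $\mathcal U=0$. Moreover $\partial_\alpha h_u$ is then linear in $w$, so $\partial_\alpha\mathcal U=0$ by (11). Hence $\mathcal U$ is $\alpha^2\nu^2$ times a smooth function.

To evaluate that function at the origin, take $\partial=\partial/\partial(\nu^2)$ at $\nu=0$ in (11). Direct expansion gives

$$\partial h_u(w)=\tfrac12-ue^{\alpha w},\qquad F_u(w)=e^{-u}\{1+\alpha(1-u)w+O(\alpha^2)\}.$$

The equation with $V$ in place of $j_t(V)$ gives $\partial\bar b=-\alpha E\Upsilon+O(\alpha^2)$. Also,

$$\operatorname{Cov}_u(j_t,V)=\alpha(1-u)\phi(t)+O(\alpha^2),\qquad\operatorname{Cov}_u(j_t,V^2)=\phi(t)+O(\alpha).$$

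The right side of (11) is therefore

$$m\alpha^2\phi(t)\,E\big[(E\Upsilon-\Upsilon)(1-\Upsilon)-\Upsilon/2\big]+O(\alpha^3)=-mK\alpha^2\phi(t)+O(\alpha^3).$$

All the functions involved are jointly smooth in $t$ and the parameters, so (10) follows.

*Part (a).* Let $\beta$, $\omega$ and $\beta^4/\omega$ tend to zero. By (9) and (10), $b_2/\omega\to A/B>0$ and $(q-\bar q)/(m\omega^2)\to A^2/(2B)$ in $C^2(I)$. It remains to show that $A^2/(2B)$ is single-peaked. This function is the profile for least squares approximation of $\bar h$, so the assertion is a normal-weight analogue of the one-knot result of Barrow et al. (1978).

Let $\bar\delta_\pm(t)$ be the residuals at $t$ of the $\phi$-weighted least squares lines for $\bar h$ on the two sides of $t$. As in Step 1, they are positive and $\bar\delta_+\to0$ as $t\to\infty$. Linearizing (6) at $h=0$ in the direction $\bar h$ gives

$$\bar\delta_+'=\Theta(t)\bar\delta_+-\bar f,\qquad \bar f'=J(t)\bar f-\bar h'',$$

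where $\bar f$ also vanishes at infinity. Solving these equations gives

$$\frac{\bar\delta_+(t)}{\bar h''(t)}=\int_0^\infty\!\!\int_0^\infty\exp\Big\{-\int_0^u\Theta(t+s)\,ds-\int_0^{y}J(t+u+s)\,ds\Big\}\frac{\bar h''(t+u+y)}{\bar h''(t)}\,dy\,du .$$

This ratio has a negative derivative, since $\dot\Theta>0$, $\dot J>0$ and $\bar h''$ is log-concave. By reflection, $\bar\delta_-/\bar h''$ has a positive derivative. So $\bar\delta_+-\bar\delta_-$ has a negative derivative at each of its zeros. Step 5 now applies with least squares residuals, the integral in (8) becoming $\int\phi(\tilde\psi-\psi)^2$. Hence $A^2/(2B)$ is single-peaked.

*Part (b).* Put $\omega=a\beta^4$ and $z_a=(aA-\zeta^2\eta^2K\phi)/\sqrt B$. By (9) and (10), uniformly for $t\in I$ and bounded $a$,

$$b_2/\beta^4\to z_a/\sqrt B,\qquad(q-\bar q)/\beta^8\to mz_a^2/2 .\tag{12}$$

No $z_a$ vanishes identically on $I$. Indeed, $A''/\phi$ is $\bar h$ minus an affine function, while $\phi''/\phi=t^2-1$. Since $K\neq0$, the identity $z_a\equiv0$ would make $\bar h''$ constant on $I$, which it is not.

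Since $A>0$, the function

$$a\mapsto\max_Iz_a+\min_Iz_a$$

is continuous and strictly increasing from $-\infty$ to $\infty$. At $a=0$ it has the sign of $-K$. Its unique zero $a_0$ therefore has the sign of $K$.

For $a<a_0$, every maximizer of $z_a^2$ has $z_a<0$. For $a>a_0$, every maximizer has $z_a>0$. Together with (12), this proves the second assertion of (b).

Finally, fix $a_-<a_0<a_+$. For small $\beta\ne0$, (12) shows that no global maximizer of $q$ has $b_2=0$ when $a\in[a_-,a_+]$. Consider the set of $a$ in this interval for which some global maximizer has $b_2\ge0$, and the set for which some global maximizer has $b_2\le0$. Both sets are closed, by continuity and the compactness of $I$. They contain $a_+$ and $a_-$ respectively, and they cover the interval. Hence they intersect.

At a point of intersection there are two global maximizers with slope changes of opposite sign. Since $a_\pm$ can be taken arbitrarily close to $a_0$, these points can be chosen to converge to $a_0$ as $\beta\to0$. $\square$
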